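# Counting and Timing: Optimal Rates for Approximating Graph Convolutional Networks with Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking graph encoders replace full-precision node representations with binary spike trains. For an $L$-layer graph convolutional network (GCN) of width $m$ and weight norm $\nu$, on graphs of degree at most $D$, Li et al. (2024) bound the firing-rate error after $T$ steps by $\kappa\sqrt m\,(\sqrt{1+D}\,\nu)^L/T$, where $\kappa$ is an assumed bound on the membrane potentials. We give the same integrate-and-fire neurons a scalar schedule of gains and biases, and leave them time to respond after the last feature arrives. For fixed $\nu>1$, the error becomes

$$\frac{\sqrt m}{2T}+O\Big(\frac{\sqrt{m(1+D)}\;\nu^{L-1}}{T^2}\Big),$$

with no assumption on the potentials and no increase in width or depth. Degree and depth thus disappear from the leading term. A matching lower bound shows that the rate is optimal jointly in $T$, $D$, $L$ and $m$. We also determine the optimal rate under reset to zero, and we reduce $(1+D)^{L/2}$ to $(1+D)^{1/2}$ for the original network under its original assumptions.

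## 1 Introduction

Spiking neural networks (SNNs) communicate through binary events, which makes them attractive for computing and storing representations of large graphs. SpikeGCL (Li et al., 2024) splits the node features into groups, feeds one group per time step to a spiking graph encoder, and keeps the output spikes. Its guarantee compares the firing rate $\widehat z_v$ at node $v$ with the output $z_v^*$ of a full-precision *oracle* GCN:

$$\|\widehat z_v-z_v^*\|_2\le \frac{\kappa\sqrt m}{T}\big(\sqrt{1+D}\,\nu\big)^L .\tag{1}$$

This bound has three weaknesses. It pays for the largest degree once per layer. It assumes that potentials stay above $-\kappa$ times the threshold, which for fixed $\kappa$ and large $T$ excludes every first-layer unit with a negative pre-activation. It also applies only to reset by subtraction. These points raise the following question:

> *How accurately can integrate-and-fire neurons reproduce a nonlinear GCN in $T$ steps?*

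**Present work.** We answer this question, up to constants, for encoders whose weights and biases may depend on the time step. Only the output layer has to use a rate code. A hidden neuron can send one digit of its activation through its spike count, and a second digit through the time of one further spike. This gives a resolution of order $T^{-2}$, and we show that no choice of parameters does better.

Our contributions are as follows:

- **A second-order guarantee.** Under reset by subtraction, the error is at most the unavoidable rounding error $\sqrt m/(2T)$ plus a term of order $T^{-2}$ (Theorem 2). Under reset to zero, the second term is of order $T^{-1}$.
- **Optimality.** For both resets, we match these rates by lower bounds that allow arbitrary node-dependent parameters and arbitrary processing after the first layer (Theorem 3).
- **A better bound for the original network.** The degree enters only once, and only through the node under consideration (Theorem 4).
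- **Parameter sharing.** With additional neurons and node-local layers, the second-order rate holds with time-independent weights and no biases after the first layer (Proposition 1).

Theorem 2 replaces the assumption on potentials by a bound on the oracle's activations and a timing condition. Proposition 2 shows that a timing condition of this form is necessary.

## 2 Related Work

**Spiking graph networks.** Spiking graph convolutions were developed by Xu et al. (2021) and Zhu et al. (2022), among others. Jahin et al. (2026) study expressiveness in the Weisfeiler–Leman sense. The closest work is Li et al. (2024), whose approximation problem we adopt. We know of no earlier improvement of (1).

**ANN-to-SNN conversion.** Rate-based conversion has quantization error of order $1/T$, and a further error caused by uneven spike arrival (Rueckauer et al., 2017; Bu et al., 2022). Moser and Lunglmayr (2023) control error propagation through maximal partial sums, an idea we use in Theorem 4(b). For contractive leaky networks, Oh and Lee (2026) prove a bound of first order in the inverse time constant. Exponential precision is possible if thresholds and reset amounts change at every step (Stöckl and Maass, 2021), and exact conversion is possible with continuous spike times (Stanojevic et al., 2023). Our neurons have discrete time and a fixed threshold and reset.

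**Coding schemes.** Our construction draws on the separation of accumulation from firing (Liu et al., 2022), on time-dependent spike weights (Kim et al., 2018), and on time-to-first-spike coding. Counting first and then digitizing the residue is known in circuit design as extended counting (Rombouts et al., 2001). We realize it within one neuron and control its behavior on overflow.

**Counting spike patterns.** Nguyen et al. (2025) show that a neuron with static input has $O(T^2)$ spike patterns, and that later layers cannot refine the input partition made by the first. *Hard Resets Compose* (2026) compares related piece counts for the two resets. Our lower bound starts from this kind of counting. The new part is a graph and an oracle that amplify the lost information fully while all activations stay bounded.

## 3 Preliminaries

**Problem formulation.** Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf X)$ be a finite simple undirected graph with features $x_v\in\mathbb R^d$. Write $\mathcal N[v]$ for the closed neighborhood of $v$ and $\delta_v=1+\deg(v)$. Set $\hat A_{vu}=(\delta_v\delta_u)^{-1/2}$ for $u\in\mathcal N[v]$, and $\hat A_{vu}=0$ otherwise. The oracle is a GCN (Kipf and Welling, 2017) of depth $L\ge2$ and width $m$:

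$$z_v^0=x_v,\qquad h_v^l=W_*^l\sum_u\hat A_{vu}z_u^{l-1},\qquad z_v^l=(h_v^l)^+,\qquad z_v^*=z_v^L .$$

Here $(\cdot)^+$ is the coordinatewise ReLU. Inequalities between vectors are also coordinatewise.

A fixed partition splits the features into groups, $x_v=[x_v^1,\dots,x_v^{T_0}]$ with $1\le T_0\le T$. Group $t$ is available only at step $t$, and $x_v^t$ is empty for $t>T_0$. We assume $d\ge mT_0$, which includes the choice $m=d/T$ of Li et al.

**Spiking neural networks.** We normalize the threshold to $1$. An integrate-and-fire (IF) neuron starts at $V(0)=0$ and receives currents $I(t)$. It emits $s(t)=1$ if $V(t-1)+I(t)\ge1$, and $s(t)=0$ otherwise. It then updates by

$$V(t)=\begin{cases}V(t-1)+I(t)-s(t),&\text{reset by subtraction},\\ (V(t-1)+I(t))(1-s(t)),&\text{reset to zero}.\end{cases}$$

Throughout, **$r=2$ for reset by subtraction and $r=1$ for reset to zero**. Let $C(t)=\sum_{t'\le t}I(t')$ and $N(t)=\sum_{t'\le t}s(t')$. Under subtraction,

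$$V(t)=C(t)-N(t),\qquad s(t)=1\iff C(t)\ge N(t-1)+1.\tag{2}$$

As in the proof of (1), every layer consists of IF neurons. Their currents are

$$I_v^l(t)=W_t^l\sum_u\hat A_{vu}s_u^{l-1}(t)+\beta_t^l,\qquad s_u^0(t)=x_u^t.\tag{3}$$

We call the first summand the *signal* and the second the *bias*. The output is the firing rate $\widehat z_v=N_v^L(T)/T$.

The *original network* of Li et al. uses subtraction, $T_0=T$ and no bias. It has $W_t^l=W_*^l$ for $l\ge2$ and $W_t^1=TW_{*,t}^1$, where $W^1_{*,t}$ is the block of $W^1_*$ acting on group $t$.

## 4 Scheduled Spiking Graph Encoder

We first divide the available time among the layers, then describe the code used by one neuron, and finally assemble the network.

### 4.1 Scheduling the layers

After the features have arrived, the hidden layers fire one after another, using at most a fraction $\eta\in(0,1)$ of the $T$ steps. Let $\nu>0$ bound the operator norms of the oracle's weights. For $1\le l<L$, put

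$$\theta_l=\frac{\nu^{(L-l)/(r+1)}}{\sum_{j=1}^{L-1}\nu^{j/(r+1)}},\qquad b_l=\Big\lceil\frac{\theta_l\eta T}{r}\Big\rceil,\qquad a_l=b_l^{\,r-1}.\tag{4}$$

Let $\tau_0=T_0$ and $\tau_l=\tau_{l-1}+a_l+b_l-2$. Layer $l$ will fire only in the window $(\tau_{l-1},\tau_l]$. This window has length $r(b_l-1)<\theta_l\eta T$, and $\sum_l\theta_l=1$, so

$$\tau_{L-1}<T_0+\eta T.\tag{5}$$

### 4.2 Encoding an activation with two digits

We specify a bias through its cumulative value $c(t)$, so that $\beta_t=c(t)-c(t-1)$ with $c(0)=0$. For integers $a,b\ge1$ and a constant $M>0$, the *$(a,b)$-code started at $\tau$* uses, for $t\ge1$,

$$c(t)=\begin{cases}0,&\tau<t\le\tau+a-1\quad\text{(counting stage)},\\ j/b,&t=\tau+a-1+j,\ \ 1\le j\le b-1\quad\text{(timing stage)},\\ -M,&\text{otherwise}.\end{cases}$$

A spike at step $t$ has *worth* $\omega(t)=(1-c(t))/a$ during the two stages, and $\omega(t)=0$ outside them. The decoded value is $\sum_t\omega(t)s(t)$.

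### 4.3 Overall framework

**Hidden layers.** Every neuron in layer $l<L$ uses the $(a_l,b_l)$-code started at $\tau_{l-1}$. Denote its worth function by $\omega_l$.

**Output layer.** Put $a_L=T$. The cumulative bias is $-M$ for $1\le t\le\tau_{L-1}$, and $t-T+\frac12$ afterwards.

**Weights.** We take

$$W_t^1=a_1W_{*,t}^1,\qquad W_t^l=a_l\,\omega_{l-1}(t)\,W_*^l\quad(2\le l\le L).\tag{6}$$

Each layer therefore keeps the oracle's matrix and adds one scalar gain and one scalar bias per step, common to all its neurons.

## 5 Theoretical guarantees

Let $K=\sqrt{1+D}\,\nu^{L-1}$. Our main result is summarized below, and Appendix A gives the precise statements.

**Theorem 1 (Informal).** *Fix $\nu>1$. Consider GCNs with bounded activations, and leave a constant fraction of the $T$ steps for the hidden layers. The best worst-case error of an IF network of the oracle's width and depth is*

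$$\Theta\Big(\sqrt m\,\min\Big\{1,\ \frac1T+\frac{K}{T^{\,r}}\Big\}\Big).$$

*The constants do not depend on $T,D,L,m$, and the network of Section 4 attains this rate.*

The table compares the bounds, divided by $\sqrt m$, for fixed $\nu>1$ and $\eta$. We omit the cap at $1$.

| Result | Network | Hypothesis | Error |
|---|---|---|---|
| Li et al. | original | bounded potentials | $\kappa(\sqrt{1+D}\,\nu)^L/T$ |
| Theorem 4(a) | original | bounded potentials | $O(\kappa K/T)$ |
| Theorems 2, 3 | scheduled, reset to zero | range, timing | $\Theta(K/T)$ |
| Theorems 2, 3 | scheduled, subtraction | range, timing | $\Theta(1/T+K/T^2)$ |
| Proposition 1(a) | shared weights, depth $L$ | range, timing | $O(K/T)$ |
| Proposition 1(b) | shared weights, depth $2L-1$ | range, timing | $O(1/T+K/T^2)$ |

To guarantee error $\varepsilon\sqrt m$ for small $\varepsilon$, bound (1) asks for $\kappa(\sqrt{1+D}\,\nu)^L/\varepsilon$ steps. Under subtraction, the optimal number is of order $1/\varepsilon+(1+D)^{1/4}\nu^{(L-1)/2}/\sqrt\varepsilon$.

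## 6 Conclusion

We have determined the optimal rate at which scheduled IF networks approximate GCNs. Under reset by subtraction, the leading error comes from rounding the output rate, and the graph and the depth matter only at second order. Reset to zero erases the residue that carries the second digit, and loses exactly one power of $T$ in that term.

## Appendix A Theory and proof

Fix $F\ge1$ and $\rho\in(0,1]$, and write $\bar x_v=\sum_u\hat A_{vu}x_u$.

**Assumption 1.** All degrees are at most $D$, and $\|\bar x_v\|_\infty\le F$ for all $v$.

**Assumption 2.** $\|W_*^l\|_{\rm op}\le\nu$ for all $l$.

**Assumption 3 (range).** At every node, $z_v^l\le\mathbf 1$ for $1\le l<L$, and $z_v^*\le\rho\mathbf 1$.

We call $\mathcal G$ *admissible* for an oracle if Assumptions 1 and 3 hold.

**Remark 1.** The constant $F$ affects only the choice of $M$. Hidden activations bounded by $B$ can be handled by encoding $z^l/B$, which multiplies the second term of (7) below by $B$. Negative pre-activations are allowed. In the original network, by contrast, a first-layer pre-activation $h$ satisfies $Th=N(T)+V(T)$, so the assumption $V(T)\ge-\kappa$ forces $h\ge-\kappa/T$.

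### A.1 Upper bound

**Theorem 2.** *Let the oracle satisfy Assumption 2, and suppose that $T_0/T+\rho\le1-\eta$. Under either reset, the network of Section 4 with $M=T\nu\max\{F\sqrt d,\,T\sqrt{m(1+D)}\}$ satisfies*

$$\|\widehat z_v-z_v^*\|_2\le\frac{\sqrt m}{2T}+\sqrt{m\,\delta_v}\;\Lambda_r\Big(\frac r{\eta T}\Big)^r,\qquad \Lambda_r=\Big(\sum_{j=1}^{L-1}\nu^{j/(r+1)}\Big)^{r+1},\tag{7}$$

*at every node of every admissible graph.*

The proof uses two lemmas. The first propagates errors through the graph.

**Lemma 1.** *Let $\epsilon_l\ge0$. Suppose that $e^0=0$ and $e^l\le\nu\hat Ae^{l-1}+\epsilon_l\mathbf 1$ in $\mathbb R^{\mathcal V}$ for $1\le l\le L$. Then*

$$e_v^L\le\epsilon_L+\sqrt{\delta_v}\sum_{l=1}^{L-1}\nu^{L-l}\epsilon_l .$$

*Proof of Lemma 1.* Since $\hat A$ has nonnegative entries, $e^L\le\sum_{l=1}^L\nu^{L-l}\epsilon_l\hat A^{L-l}\mathbf 1$. The vector $g=(\sqrt{\delta_v})_v$ satisfies $\hat Ag=g$ and $\mathbf 1\le g$. Hence $\hat A^j\mathbf 1\le g$ for every $j$. ∎

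The second lemma analyzes one neuron. It must cover $h\ge1$, because earlier errors can push a pre-activation out of range.

**Lemma 2.** *Let a neuron use the $(a,b)$-code started at $\tau$, with $a=1$ if it resets to zero. Suppose that its cumulative signal never exceeds $M$ and equals $ah$ for all $t\ge\tau$. Then it fires only during the two stages, and its decoded value $\phi(h)$ satisfies*

$$\min\{h^+,1\}-\frac1{ab}\le\phi(h)\le h^+.\tag{8}$$

*Proof of Lemma 2.* Consider subtraction first. Outside the two stages we have $C(t)\le0$, so there is no spike by (2). During the stages, $C(t)=ah+c(t)$ with $0\le c(t)<1$. There are three cases.

- If $h<0$, the neuron never fires, and $\phi(h)=0$.
- If $0\le h<1$, the counting stage emits $q=\lfloor ah\rfloor$ spikes and leaves the residue $f=ah-q\in[0,1)$. The timing stage fires at the first $j\le b-1$ with $f+j/b\ge1$. This is $j=b-\lfloor bf\rfloor$, unless $\lfloor bf\rfloor=0$, in which case there is no such spike. A second timing spike is impossible because $f+j/b<2$. Thus $\phi(h)=q/a+\lfloor bf\rfloor/(ab)=\lfloor abh\rfloor/(ab)$.
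- If $h\ge1$, the neuron fires at all $a-1$ counting steps, and also at $j=1$ if $b\ge2$. Thus $\phi(h)\ge1-1/(ab)$. For the upper bound, suppose that it fires $q\ge1$ times in total, for the last time at step $t$. Then $ah+c(t)\ge q$ by (2). Every spike is worth at most $1/a$, so $\phi(h)\le(q-1)/a+(1-c(t))/a\le h$.

Now take reset to zero and $a=1$. The dynamics agree with those above up to the first spike. After it, the potential is $0$ and the remaining positive currents sum to less than $1$, so there is no further spike. Hence $\phi(h)$ is unchanged for $h<1$ and equals $1-1/b$ for $h\ge1$. ∎

*Proof of Theorem 2.* We first check that $M$ bounds every cumulative signal. Note that $a_l\le T$ and $0\le\omega_l\le1$. In layer 1, a cumulative signal is at most $a_1\nu\|\bar x_v\|_2\le T\nu F\sqrt d$. In later layers, the partial sums of $\omega_{l-1}(t)s_u^{l-1}(t)$ have norm at most $T\sqrt m$, and $\sum_u\hat A_{vu}\le\sqrt{1+D}$. This gives the bound $T^2\nu\sqrt{m(1+D)}$.

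*Hidden layers.* Define

$$\tilde z_v^0=x_v,\qquad \tilde z_v^l=\sum_t\omega_l(t)s_v^l(t)\quad(1\le l<L),\qquad \tilde h_v^l=W_*^l\sum_u\hat A_{vu}\tilde z_u^{l-1}\quad(1\le l\le L).$$

By (6), the cumulative signal of layer $l$ equals $a_l\tilde h_v^l$ from step $\tau_{l-1}$ on. Lemma 2 therefore applies to every hidden neuron.

Let $h$ and $\tilde h$ be corresponding coordinates of $h_v^l$ and $\tilde h_v^l$. Both $y\mapsto y^+$ and $y\mapsto\min\{y^+,1\}$ are 1-Lipschitz, and they agree at $h$ by Assumption 3. So (8) gives $|\phi(\tilde h)-h^+|\le|\tilde h-h|+1/(a_lb_l)$. For $e_v^l=\|\tilde z_v^l-z_v^l\|_2$, it follows that

$$e^l\le\nu\hat Ae^{l-1}+\frac{\sqrt m}{a_lb_l}\mathbf 1\qquad(1\le l<L).$$

*Output layer.* Let $h$ and $\tilde h$ now be corresponding coordinates in layer $L$. The neuron is silent through step $\tau_{L-1}$. It first fires at the earliest $t>\tau_{L-1}$, if there is one, with $T\tilde h+t-T+\frac12\ge1$. This condition is equivalent to $T-t+1\le\lfloor T\tilde h+\frac12\rfloor$. At every later step its current is $1$, so it keeps firing under either reset.

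Its rate is therefore $\lfloor T\tilde h+\frac12\rfloor/T$ clipped to $[0,1-\tau_{L-1}/T]$. By (5), this interval contains $[0,\rho]$, so the same clipping sends $h$ to $h^+$. Clipping is 1-Lipschitz, and hence $e_v^L=\|\widehat z_v-z_v^*\|_2$ satisfies

$$e^L\le\nu\hat Ae^{L-1}+\frac{\sqrt m}{2T}\mathbf 1 .$$

*Summing the errors.* By (4), $a_lb_l=b_l^r\ge(\theta_l\eta T/r)^r$. Consequently

$$\sum_{l<L}\frac{\nu^{L-l}}{a_lb_l}\le\Big(\frac r{\eta T}\Big)^r\sum_{l<L}\nu^{L-l}\theta_l^{-r}=\Big(\frac r{\eta T}\Big)^r\Lambda_r ,$$

and Lemma 1 gives (7). ∎

**Remark 2.** Since $\|\hat A\|_{\rm op}=1$, the first inequality in the proof of Lemma 1 also shows that the root mean square of the error over the nodes satisfies (7) with $\delta_v$ replaced by $1$.

### A.2 Lower bound

**Theorem 3.** *Let $m,L,D,T\ge2$, $\nu\ge1$ and $\rho\ge\frac14$.*

*(a) There are an oracle satisfying Assumption 2 and an admissible input on which every firing rate has error at least $\sqrt m/(2T)$.*

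*(b) There are an oracle satisfying Assumption 2, a tree and a node $v$ with the following property. For every network (3) with $n$ first-layer neurons per node, some admissible features on the tree give*

$$\|\widehat z_v-z_v^*\|_2\ge\frac{\sqrt m}{30000}\,\min\Big\{1,\ \frac mn\cdot\frac K{T^{\,r}}\Big\}.\tag{9}$$

*Part (b) still holds if weights and biases depend on the node, and if $\widehat z_v$ is any function of the first-layer spike trains of all nodes.*

*Proof of Theorem 3.* Since $d\ge mT_0$, some group contains at least $m$ features. In both parts, $W_*^1$ selects $m$ features of this group, and all other features are zero.

For (a), take $W_*^l=I$ for $l\ge2$, and an isolated node whose selected features equal $1/(2T)$. Then $z_v^*=\mathbf 1/(2T)$, whereas firing rates are multiples of $1/T$.

For (b), put $p=\lfloor m/2\rfloor$, $k=\lfloor D/2\rfloor$ and $J=\lceil K\rceil$. We construct two admissible inputs that have the same first-layer spikes and distant oracle outputs.

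*Step 1: the tree and the oracle.* Attach $2k$ paths $v-u_i-u_i'-u_i''$, $1\le i\le2k$, to a hub $v$. All degrees are at most $D$.

The matrix $\hat A$ of this tree is invertible. To see this, suppose that a function $f$ sums to zero on every closed neighborhood. The equations at $u_i'$ and $u_i''$ give $f(u_i)=0$. The equation at $v$ then gives $f(v)=0$, and those at $u_i$ and $u_i''$ give $f(u_i')=f(u_i'')=0$. We may therefore prescribe the aggregated features $\bar x_w$ freely. The first-layer spikes at $w$ depend on the input only through $\bar x_w$.

Given vectors $y_w\in[-\frac12,\frac12]^p$ with $y_v=0$, prescribe the selected coordinates of $\bar x_w$ to be

$$\tfrac12\big(\mathbf 1+\sqrt{\delta_w}\,y_w,\ \ \mathbf 1-\sqrt{\delta_w}\,y_w\big),$$

followed by a zero if $m$ is odd. Since $\delta_w\le3$ for $w\ne v$, this vector lies in $[0,1]^m$, and so it equals $z_w^1$.

Let $W_*^2$ send a vector with first two blocks $z',z''\in\mathbb R^p$ to $\frac\nu{\sqrt2}(z'-z'')$, padded with zeros. Let $W_*^l=\nu I$ for $l\ge3$. Assumption 2 holds. For $l\ge2$, write $\zeta_w^l$ for the first $p$ coordinates of $z_w^l/\sqrt{\delta_w}$; the other coordinates vanish. Then

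$$\zeta_w^2=\frac{\nu}{\sqrt2\,\delta_w}\Big(\sum_{u\in\mathcal N[w]}y_u\Big)^+,\qquad \zeta^{l+1}=\nu P\zeta^l,\tag{10}$$

where $P$ is the transition matrix of the walk that moves from $w$ to a uniform element of $\mathcal N[w]$.

*Step 2: indistinguishable inputs.* Fix $i\le k$ and let $y=y_{u_i}$ range over $(0,\frac12)^p$. The spike train of each first-layer neuron at $u_i$ is determined by at most $T^r$ affine inequalities in $y$:

- Under subtraction, (2) shows that the inequalities $C(t)\ge j$, $1\le j\le t\le T$, suffice.
- Under reset to zero, nothing depends on $y$ before the selected group arrives. From that step until the next spike, the potential at each step is an affine function of $y$. That spike erases all dependence on $y$, so $T$ inequalities suffice.

Discard inequalities that do not depend on $y$, and add the hyperplanes of the coordinate grid of mesh $1/(2J)$. There are now at most $G=nT^r+pJ$ hyperplanes. By the standard bound for arrangements in $\mathbb R^p$, they create at most $\sum_{j\le p}\binom Gj\le(eG/p)^p$ open cells. Hence some open convex set $E_i\subset(0,\frac12)^p$ satisfies

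$$\operatorname{vol}(E_i)^{1/p}\ge\frac p{2eG},\qquad E_i\subset o_i+\big[0,\tfrac1{2J}\big]^p\quad\text{with }o_i\in\big[0,\tfrac12\big]^p,$$

and all first-layer spike trains at $u_i$ are constant on $E_i$.

*Step 3: cancellation.* For $i\le k$, choose any $\xi_i\in E_i-o_i$, and put $o_{k+i}=-o_i$ and $\xi_{k+i}=0$. For all $i\le2k$, set

$$y_{u_i}=o_i+\xi_i,\qquad y_{u_i'}=-o_i,\qquad y_{u_i''}=-\tfrac12\mathbf 1 .$$

Every choice of $(\xi_1,\dots,\xi_k)$ gives the same first-layer spikes at all nodes, and therefore the same $\widehat z_v$.

The neighborhood sums in (10) equal $\sum_i\xi_i$ at $v$ and $\xi_i$ at $u_i$. At $u_i'$ and $u_i''$ they equal $\xi_i-\frac12\mathbf 1$ and $-o_i-\frac12\mathbf 1$, which are nonpositive. With $\bar\xi=\frac1k\sum_{i\le k}\xi_i$, we obtain

$$\zeta_v^2=\frac\nu{\sqrt2}\cdot\frac{k\bar\xi}{2k+1},\qquad \zeta_{u_i}^2=\frac\nu{\sqrt2}\cdot\frac{\xi_i}3,\qquad \zeta^2_{u_i'}=\zeta^2_{u_i''}=0 .$$

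All entries of $\zeta^2$ are at most $\nu/(4J)$. Since $P$ is stochastic, all entries of $z^l$ are at most $\sqrt{1+D}\,\nu^{l-1}/(4J)\le\frac14$ for $2\le l\le L$. These inputs are therefore admissible.

*Step 4: amplification.* Let $\pi_j$ be the probability that the walk started at $v$ is at distance $j$ from $v$ after $L-2$ steps. By (10) and the symmetry of the paths, the first $p$ coordinates of $z_v^*$ equal $\lambda\bar\xi$, where

$$\lambda=\sqrt{2k+1}\;\frac{\nu^{L-1}}{\sqrt2}\Big(\frac{k\pi_0}{2k+1}+\frac{\pi_1}6\Big).$$

We claim that $\pi_0+\pi_1\ge\frac16$. For $L\le3$ the sum equals $1$. Otherwise, condition on the position two steps before the end. The probability of finishing within distance $1$ of $v$ is at least $(\frac23)^2$ from distance $0$ or $1$, at least $\frac13\cdot\frac23$ from distance $2$, and $\frac12\cdot\frac13$ from distance $3$. This proves the claim. The bracket in $\lambda$ is thus at least $\frac1{36}$, and $2k+1\ge(1+D)/2$ gives $\lambda\ge K/72$.

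*Step 5: two distant outputs.* The vector $\bar\xi$ ranges over the Minkowski average $E=\frac1k\sum_{i\le k}(E_i-o_i)$. The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/p}$ is superadditive under Minkowski sums of nonempty bounded convex sets. It gives $\operatorname{vol}(E)^{1/p}\ge p/(2eG)$.

The set $E$ lies in a ball of radius $\operatorname{diam}E$, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. Since $2e\sqrt{2\pi e}<23$, two points of $E$ are at distance at least $p^{3/2}/(23G)$. The corresponding inputs have the same $\widehat z_v$, so one of them has error at least

$$\frac\lambda2\cdot\frac{p^{3/2}}{23G}\ge\frac{\sqrt p}{3312}\cdot\frac{pK}{nT^r+2pK}\ge\frac{\sqrt{m/3}}{3312}\cdot\frac15\min\Big\{1,\frac{mK}{nT^r}\Big\}.$$

Here we used $J\le2K$ and $p\ge m/3$. This implies (9). ∎

**Remark 3 (precise form of Theorem 1).** Under the parameter conditions of Theorems 2 and 3, consider the minimax error

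$$\sup_{\text{oracle}}\ \inf_{\text{network}}\ \sup_{\mathcal G\text{ admissible}}\ \max_v\ \|\widehat z_v-z_v^*\|_2 .$$

Oracles satisfy Assumption 2, and networks have the form (3) with width $m$ and depth $L$. The error never exceeds $\sqrt m$. For $\nu>1$ we have $\Lambda_r\le\nu^{L-1}(1-\nu^{-1/(r+1)})^{-(r+1)}$. Theorems 2 and 3 therefore show that the minimax error equals $\sqrt m\min\{1,1/T+K/T^r\}$, up to factors depending only on $\nu$ and $\eta$.

### A.3 The original network

**Theorem 4.** *Consider the original network on any graph.*

*(a) If Assumption 2 holds and every neuron has $|V(T)|\le\kappa$, then*

$$\|\widehat z_v-z_v^*\|_2\le\frac{\kappa\sqrt m}T\Big(1+\sqrt{\delta_v}\sum_{j=1}^{L-1}\nu^j\Big).\tag{11}$$

*(b) Suppose instead that all oracle activations are at most $1$, and that every first-layer neuron has $|C(t)-\frac tTC(T)|\le\sigma$ for all $t$. Then (11) holds with $\kappa=1+\sigma$ and with $\nu$ replaced by $\mu=\max_{l\ge2}\big\||W_*^l|\big\|_{\rm op}$, where absolute values are entrywise.*

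The proof of (1) uses $-\kappa\le V\le1$ with $\kappa>1$, so part (a) needs no additional hypothesis.

*Proof of Theorem 4.* (a) Let $\widehat z_v^{\,l}=N_v^l(T)/T$ and $\widehat z_v^{\,0}=x_v$. By (2),

$$\widehat z_v^{\,l}=W_*^l\sum_u\hat A_{vu}\widehat z_u^{\,l-1}-V_v^l(T)/T .$$

The left side is nonnegative, so the ReLU leaves it unchanged. Hence $\|\widehat z_v^{\,l}-z_v^l\|_2\le\|\widehat z_v^{\,l}-h_v^l\|_2$, and Lemma 1 applies with $\epsilon_l=\kappa\sqrt m/T$.

(b) Suppose that a neuron has $|C(t)-ht|\le\Delta$ for all $t$, where $h\le1$. We claim that $|N(t)-h^+t|\le\Delta+1$.

If its last spike up to step $t$ occurs at $t'$, then $N(t)=N(t')\le C(t')\le h^+t+\Delta$. This upper bound is trivial if there is no spike. The lower bound is trivial for $h\le0$. For $h>0$, let $t'$ be the last step up to $t$ without a spike, or $0$ if there is none. Then $N(t')>C(t')-1$, so $N(t)=N(t')+t-t'\ge ht-\Delta-1$. This proves the claim.

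Now define $\Delta_v^l=\max_t|N_v^l(t)-tz_v^l|$ coordinatewise. The claim gives $\Delta_v^1\le(1+\sigma)\mathbf 1$, and $\Delta_v^l\le|W_*^l|\sum_u\hat A_{vu}\Delta_u^{l-1}+\mathbf 1$ for $l\ge2$. Apply Lemma 1 to $e_v^l=\|\Delta_v^l\|_2/T$, with $\mu$ in place of $\nu$. ∎

### A.4 Parameter sharing and timing

Li et al. let only the first layer depend on the time step. Our schedule can be moved entirely into that layer.

**Proposition 1.** *Assume the hypotheses of Theorem 2 and reset by subtraction. Each of the following is achieved by a network whose layers after the first have time-independent weights and no biases.*

*(a) With $L$ layers of the form (3) and width at most $m+2L+2$, the error is at most $\sqrt m/T+\sqrt{m\delta_v}\,\Lambda_1/(\eta T)$.*

*(b) Suppose that currents may also contain a self term $U^ls_v^{l-1}(t)$, as in GraphSAGE (Hamilton et al., 2017). Then (7) holds with $r=2$, using $2L-1$ layers of width at most $2m+3L$.*

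*Proof of Proposition 1.* A neuron whose currents lie in $\{0,1\}$ reproduces them as spikes. A first-layer neuron with zero weights can therefore emit any prescribed binary sequence. We call such a neuron a clock.

(a) Take $\theta_l$ from (4) with exponent $1/2$, and use the codes with $a_l=\lceil\theta_l\eta T\rceil$ and $b_l=1$. Inequality (5) still holds. Every spike of hidden layer $l$ has worth $1/a_l$, so the gains in (6) can be taken constant. Give the output layer cumulative bias $0$ after step $\tau_{L-1}$. Its rate is then $\lfloor T\tilde h\rfloor/T$, clipped as before, and the proof of Theorem 2 gives the stated error.

The cumulative biases now take only the values $0$ and $-M$, and they change only at the steps $1,\tau_0+1,\dots,\tau_{L-1}+1$. For each such step $t'$, add two clocks emitting $\mathbb 1[t\ge t']$ and $\mathbb 1[t>t']$. Pass each clock to the next hidden layer with weight $1+D$. The receiving neuron has current $0$ until the clock starts, and current $\gamma_v=(1+D)\sum_u\hat A_{vu}\ge1$ from then on, so it reproduces the clock. Differences of clocks supply the required bias pulses, multiplied by $\gamma_v$. This only replaces $M$ by $\gamma_vM\ge M$.

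(b) Pair each neuron $Q$ of hidden layer $l$ with a neuron $Q'$ that has the same signal and uses the $(a_l,1)$-code. The two agree through the counting stage, after which $Q'$ is silent. Insert a layer that uses only self terms and has two neurons $R,R'$ per pair. Neuron $R'$ copies $Q'$. Neuron $R$ receives $b_l(s_Q-s_{Q'})$, together with a bias pulse $-b_l^2$ at step $\tau_l+1$.

If the first timing spike of $Q$ is at position $j$, then $R$ fires exactly at positions $j,\dots,b_l-1$. If there is no timing spike, $R$ is silent. Thus

$$\frac{N_{R'}(T)}{a_l}+\frac{N_R(T)}{a_lb_l}$$

equals $\phi(h)$ for $h<1$, and $1-1/(a_lb_l)$ for $h\ge1$. This value satisfies (8), is complete by step $\tau_l$, and can be read with constant weights. The proof of Theorem 2 applies unchanged.

Every bias sequence is a linear combination of the following $3L$ binary sequences:

- the pulses at steps $1$ and $\tau_l+1$, for $0\le l<L$;
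- the pulses at steps $\tau_{l-1}+a_l$, for $1\le l<L$;
- the indicators of the $L-1$ timing stages and of $t>\tau_{L-1}$.

Generate these by clocks and copy them forward through self terms. They then supply all later biases, again through self terms. ∎

The last result shows that the timing condition of Theorem 2 is necessary up to the slack $\eta$.

**Proposition 2.** *Suppose that group $T_0$ contains at least $m$ features. There is an oracle with $\nu=1$ for which every network (3) has error at least $\frac{\sqrt m}2\big(\frac{T_0}T+\rho-1-\frac1T\big)$ on some admissible input.*

*Proof of Proposition 2.* Let the oracle copy $m$ features of group $T_0$. On an isolated node, compare the inputs in which these features equal $0$ and $\rho\mathbf 1$, with all other features zero. The spikes agree before step $T_0$, so the firing rates differ by at most $(T-T_0+1)/T$ in each coordinate. The oracle outputs differ by $\rho$ in each coordinate, and the triangle inequality finishes the proof. ∎

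**Remark 4.** For $T_0=T$, the worst-case error therefore does not tend to zero without a further hypothesis, such as those of Theorem 4. One way to meet the timing condition is to keep the original feature groups, run for $T=3T_0$ steps, and scale the oracle's output to $[0,\frac13]$. Then $\rho=\eta=\frac13$.

## Appendix B Discussion

### B.1 Complexity

The scheduled encoder has the same $mL$ neurons per node and the same weight matrices, up to scalars, as the original network. Its schedule is explicit and needs no training. The hidden layers fire in disjoint windows, so together they emit at most $\eta mT$ spikes per node.

### B.2 Limitations

(i) Our results concern approximation in exact arithmetic. They do not address training, and the construction uses a global clock and large inhibitory pulses. (ii) The dependence on $L$ is sharp for fixed $\nu>1$. At $\nu=1$ the bounds differ by a factor of order at most $L^{r+1}$, and for $\nu<1$ we prove no matching lower bound. (iii) Theorem 3 concerns deterministic networks. (iv) We leave open whether the second-order rate is attainable with shared weights, width $O(m)$ and depth exactly $L$.
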